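# Limit Cuts on Graphs with Exactly Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Saligrama and Zhao computed the limit of the normalized cut of a hyperplane on a rank-modulated degree (RMD) graph. Their theorem treats an idealized graph in which every point selects its own nearest neighbors. It requires degrees of order $k\gg\log n$, and $k\gg\sqrt n$ in dimension one. We establish the limit for the symmetric graph of least total length with exactly the prescribed degrees, a construction that includes the $b$-matching graph. The degrees may depend on the entire sample, and $k$ may diverge arbitrarily slowly. For $d\ge2$ and $k\gg\log n$ we also obtain a rate, and we show that the best of all vertex partitions converges to the solution of a weighted isoperimetric problem. The main step is a deterministic lemma: wherever the sample is locally uniform, the global optimum is locally close to a neighborhood graph.

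## 1 Introduction and Motivation

Graph-based clustering turns a sample into a graph and then looks for a cheap balanced cut. The partition it finds depends on how the graph was built [3]. To make cuts through density valleys cheaper for unbalanced data, Qian, Saligrama and Zhao [1] give each point a target degree that increases with its density rank.

There are two ways to realize these degrees in [1]. One symmetrizes the nearest-neighbor relation, which alters the degrees. The other minimizes total edge length subject to the exact degrees. We call the latter the *exact-degree graph*. For constant degrees it is the $b$-matching graph of [4, 5]. Theorem 2 of [1] analyzes neither construction and uses the directed nearest-neighbor graph instead.

For the exact-degree graph this replacement needs justification, because a single edge can depend on the whole sample.

**Example:** Place points at the integers and let $k$ be even. Joining each point to $k/2$ points on either side gives a $k$-regular graph with $k(k+2)/8$ edges across every gap. Consecutive cliques of size $k+1$ also give a $k$-regular graph, of comparable length, but its cuts range from $0$ to $k(k+2)/4$. So correct degrees and short edges do not determine a cut. An asymptotic formula for the total length does not either, since a cut involves a vanishing fraction of the edges.

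**Discussion:** The closest earlier work falls into three groups.

**(1) Fixed cuts:** Maier, von Luxburg and Hein [3] treat $k$-NN graphs with $k\gg\log n$ for $d\ge2$, where they obtain the rate $(\log n/n)^{1/(d+2)}$, and with $k\gg\sqrt{n\log n}$ for $d=1$. The RMD theorem of [1] and its later version [2] both assume the directed graph.

**(2) Optimal cuts:** Minimizers of balanced cuts are known to converge for $\epsilon$-graphs [6, 7] and $k$-NN graphs [8]. These proofs start from an explicit local rule for the edges.

**(3) Degree constraints:** Quadratically regularized transport produces sparse weighted graphs with fixed row sums, which have been studied through dual potentials [10, 11]. That problem is strictly convex, whereas ours is a non-bipartite integer program. We know of no published cut limit for it, even with constant degrees.

**Our Approach:** We attach to the integer optimum a potential that satisfies complementary slackness outside a forest. A maximum principle for $d\ge2$, and an energy estimate for $d=1$, then identify the graph locally. Since the argument is local, it tolerates the irregular regions that appear when $k\ll\log n$.

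Sec. 2 defines the graphs, and Sec. 3 gives the results. The appendix contains the remaining proofs.

## 2 Exact-Degree RMD Graph: Main Idea

Let $x_1,\dots,x_n\in\mathbb R^d$ be the sample and $d_{ij}=|x_i-x_j|$. The procedure of [1] has the following steps.

**(1) Rank Computation:** Let $G(x_i)$ be the average distance from $x_i$ to its $j$-th nearest neighbor over $l-\lfloor\frac{l-1}2\rfloor\le j\le l+\lfloor\frac l2\rfloor$. Set
$$R(x_i)=\tfrac1n\#\{j:G(x_i)\le G(x_j)\},\qquad b_i=\lceil k(\lambda+\phi(R(x_i)))\rceil. \tag{1}$$
We increase $b_1$ by one if $\sum_i b_i$ is odd.

**(2) Graph Construction:** The *directed graph* has $P_{ij}=1$ when $x_j$ is among the $b_i$ nearest neighbors of $x_i$. The *union graph* is its symmetrization. An *exact-degree graph* is any minimizer of
$$\sum_{i<j}P_{ij}d_{ij}\quad\text{subject to}\quad P_{ij}=P_{ji}\in\{0,1\},\quad P_{ii}=0,\quad\sum_jP_{ij}=b_i. \tag{2}$$
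If all $b_i$ are of order $k=o(n)$, the Erdős–Gallai criterion shows that (2) is feasible for large $n$.

**(3) Cuts:** With the conventions of [3], put $\mathrm{vol}(A)=\sum_{i\in A}\sum_jP_{ij}$ and
$$\mathrm{Cut}(A)=\sum_{i\in A,\,j\notin A}(P_{ij}+P_{ji}),\qquad \mathrm{NCut}(A)=\mathrm{Cut}(A)\Big(\frac1{\mathrm{vol}(A)}+\frac1{\mathrm{vol}(A^c)}\Big).$$

**Why (2) should give neighborhoods:** Informally, (2) joins $i$ and $j$ when $d_{ij}<u_i+u_j$, for some potential $u$. Let $r$ be the local neighbor radius. If $u_i$ exceeds $r/2$ by the largest deviation present, the degree constraint forces the opposite deviation at distance $r$ from $x_i$. Signs cannot alternate around an equilateral triangle, so $u\approx r/2$. The line has no such triangles and needs a separate argument.

## 3 Analysis

Throughout, $k=k_n\to\infty$ and $h=(k/n)^{1/d}\to0$. The volume of the unit ball in $\mathbb R^d$ is $\eta_d$, with $\eta_0=1$. Constants $c,C>0$ do not depend on $n$.

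**Regularity condition:** The sample is i.i.d. with density $f$ on a bounded open set $D$ with Lipschitz boundary. The density is continuous and positive on $\bar D$.

**Degree condition:** The integers $b_i$ have even sum and lie in $[\lambda k,\Lambda k]$, where $\lambda>0$. There are a continuous $\rho:\bar D\to[\lambda,\Lambda]$ and numbers $\theta_n\to0$ such that, almost surely for large $n$,
$$|b_i/k-\rho(x_i)|\le\theta_n\quad\text{whenever }\operatorname{dist}(x_i,\partial D)\ge\theta_n .$$
We enlarge $\theta_n$ so that $\theta_n\ge h$ and so that $f,\rho$ vary by at most $\theta_n$ over distance $h$. The degrees may otherwise depend on the sample in any way.

Constant degrees satisfy this condition. So do the degrees (1), by the following routine uniform version of Theorem 1 of [1].

**Theorem 1.** *Suppose $f$ is Lipschitz and $\mathbb P(|f(x_1)-t|<s)\le Cs$ for all $t$ and $s>0$. Suppose $\alpha_n=\sqrt{\log n/l}+(l/n)^{1/d}\to0$, and let $p(x)=\mathbb P(f(x_1)\le f(x))$. Almost surely for large $n$, $|R(x_i)-p(x_i)|\le C\alpha_n$ whenever $\operatorname{dist}(x_i,\partial D)\ge C\alpha_n$.*

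*Hence, for continuous $\phi\ge0$, the degrees (1) satisfy the degree condition with $\rho=\lambda+\phi\circ p$. For Lipschitz $\phi$ one can take $\theta_n=C(\alpha_n+h+1/k)$.*

Fix a hyperplane $S$ that meets $D$ and satisfies $\mathcal H^{d-1}(S\cap\partial D)=0$. It splits $D$ into $D^\pm$ and induces a partition of the sample. Let
$$C_d=\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}},\qquad I(S)=C_d\int_{S\cap D}f^{1-1/d}\rho^{1+1/d}\,d\mathcal H^{d-1},\qquad\nu(U)=\int_U\rho f .$$

**Theorem 2.** *For every choice of exact-degree graphs, and also for the directed and union graphs,*
$$h^{-1}\,\mathrm{NCut}_n(S)\longrightarrow I(S)\big(\nu(D^+)^{-1}+\nu(D^-)^{-1}\big). \tag{3}$$

*(a) For $d\ge2$ the convergence is almost sure, however slowly $k\to\infty$.*

*(b) For $d=1$ it holds in probability, and almost surely if $k/\log n\to\infty$.*

*(c) Suppose $d\ge2$, $k/\log n\to\infty$, and $\mathcal H^{d-1}\{s\in S:\operatorname{dist}(s,\partial D)\le t\}\le Ct$ for small $t$. Then the error is almost surely $O(\theta_n+\sqrt{\log n/k})$.*

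For Lipschitz $\phi$ and $l=k\asymp n^{2/(d+2)}(\log n)^{d/(d+2)}$, part (c) and Theorem 1 give the rate $(\log n/n)^{1/(d+2)}$ that [3] proves for $k$-NN graphs.

The formula in [1] has $\int_{D^\pm}f$ in place of $\nu(D^\pm)$. That is the correct balancing term for RatioCut. For NCut the volume sums degrees, so the factor $\rho$ is needed.

The proof rests on two lemmas. Let $r(x)=(\rho(x)/(\eta_df(x)))^{1/d}$, and let $N(Q)$ count the sample points in $Q$. Let $\mathcal Q$ be the class of intersections of at most four balls, complements of balls, or half-spaces. For a constant $L_0$, call $z$ **$\varepsilon$-regular** if $B=B(z,L_0h)\subset D$ and:

- (i) $|N(Q)/k-v|\le\varepsilon\sqrt v+\varepsilon^2$ for all $Q\in\mathcal Q$ contained in $B$, where $v=f(z)|Q|/h^d$;
- (ii) $|b_i/k-\rho(z)|\le\varepsilon$ for $x_i\in B$, and $|r(y)-r(z)|\le\varepsilon$ for $y\in B$.

Call $z$ **$(\varepsilon,L)$-regular** if all points of $B(z,Lh)$ are $\varepsilon$-regular. Let $e_i$ be the number of $j\ne i$ with $P_{ij}\ne\mathbb 1\{d_{ij}<r(x_i)h\}$.

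**Lemma 3.** *There are constants $L_0,L_1,\varepsilon_0$ such that the following holds whenever $z$ is $(\varepsilon,L)$-regular, $k^{-1/2}\le\varepsilon\le\varepsilon_0$ and $L\ge L_1$.*

*(a) Let $d\ge2$, $z=x_i$ and $\delta=C(\varepsilon+e^{-cL})$. In an exact-degree graph, $i$ is joined to every $j\neq i$ with $d_{ij}<(r(x_i)-\delta)h$ and to none with $d_{ij}>(r(x_i)+\delta)h$. In particular $e_i\le C\delta k$.*

*(b) Let $d=1$ and $1\le T\le L/4$. In an exact-degree graph,*
$$\sum_{|x_i-z|\le Th}e_i\le Ck^2\sqrt{T(L\varepsilon+1/L)}.$$

*(c) For the directed and union graphs, (a) holds in every dimension with $\delta=C\varepsilon$.*

For a large constant $T\ge\max r$, let $W=\{x:\operatorname{dist}(x,S)\le Th\}$. Let $F$ count the edges that cross $S$ and have both ends outside $W$. For the directed graph, let $F$ count the crossing arcs with tail outside $W$.

**Lemma 4.** *(a) Fix $\varepsilon$ and $L$. In the modes of convergence of Theorem 2(a,b), $N(W)=O(nh)$ and $F=o(nkh)$. The sample points that are not $(\varepsilon,L)$-regular number $o(nh)$ in $W$ and $o(n)$ in $D$.*

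*(b) Let $k/\log n\to\infty$ and $\varepsilon_n=C(\theta_n+\sqrt{\log n/k})$. Almost surely for large $n$, every point of $D$ at distance more than $\theta_n+L_0h$ from $\partial D$ is $\varepsilon_n$-regular, and $F\le Cnh$. Moreover $N(Q)\le Cn|Q^h|$ for every set $Q$, where $Q^h$ is its $h$-neighborhood.*

*Proof of Theorem 2.* We treat the cut term and the balancing terms separately:
$$\frac{\mathrm{Cut}_n(S)}{nkh}\to I(S),\qquad\frac{\mathrm{vol}(\{i:x_i\in D^\pm\})}{nk}\to\nu(D^\pm). \tag{4}$$
All row sums of $P$ are $O(k)$. For the union graph this is Stone's cone lemma [16, Ch. 5].

Let $\psi(x)$ be $f(x)h^{-d}$ times the volume of the part of $B(x,r(x)h)$ lying across $S$ from $x$. It is bounded and vanishes outside $W$. The volume of the cap of a ball of radius $r$, integrated over the distance from the cap to the center, is $\eta_{d-1}r^{d+1}/(d+1)$. Integrating along the normals of $S$ therefore gives
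$$h^{-1}\mathbb E\psi(x_1)=I(S)+O\big(\theta_n+\mathcal H^{d-1}\{s\in S:\operatorname{dist}(s,\partial D)\le Th\}\big).$$
The sum $\sum_i\psi(x_i)$ has variance $O(nh)$. When $nh\ge\log n$, Bernstein's inequality puts it within $O(\sqrt{nh\log n})$ of its mean almost surely. So $\sum_i\psi(x_i)/(nh)\to I(S)$ in the required modes.

By (i), an $(\varepsilon,L)$-regular $x_i\in W$ has $k\psi(x_i)+O(e_i+\varepsilon k)$ neighbors across $S$. In the symmetric graphs, a crossing edge from outside $W$ to $x_i$ is longer than $Th$, so it is counted in $e_i$. If $Z$ counts the irregular sample points in $W$, it follows that
$$\Big|\mathrm{Cut}_n(S)-k\sum_i\psi(x_i)\Big|\le C\sum_{x_i\in W\text{ regular}}(e_i+\varepsilon k)+CkZ+2F. \tag{5}$$
Divide by $nkh$ and apply Lemmas 3 and 4(a), with $\varepsilon=L^{-2}$. Let $n\to\infty$ and then $L\to\infty$. For the exact-degree graph in $d=1$, use Lemma 3(b) at any regular point of $W$, with $2T$ for $T$, and note that $nkh=k^2$. This proves the first limit in (4).

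The second follows from the degree condition and the law of large numbers. For the union graph we also use Lemma 3(c) at all but $o(n)$ vertices.

For (c), use (5) with $\varepsilon=\varepsilon_n$ and let $L$ depend on the vertex. By Lemmas 3 and 4(b), a vertex at distance at least $\theta_n+jh$ from $\partial D$, with $j\ge C$, has $e_i\le C(\varepsilon_n+e^{-cj})k$. At most $Cnh(\theta_n+jh)$ vertices of $W$ are closer to $\partial D$ than this. Summing over $j$ bounds (5) by $Cnkh\,\varepsilon_n$. The relative errors in $\sum_i\psi(x_i)$ and in the volumes are also $O(\varepsilon_n)$, since $nh\ge k$. ∎

We now minimize over all partitions. For $U\subset D$ of finite perimeter with $0<|U|<|D|$ and reduced boundary $\partial^*U$, put
$$J(U)=I(\partial^*U)\big(\nu(U)^{-1}+\nu(D\setminus U)^{-1}\big).$$

**Theorem 5.** *Let $D$ be connected, $d\ge2$ and $k/\log n\to\infty$. Almost surely, for any exact-degree graphs and any NCut minimizers $A_n$,*
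$$h^{-1}\mathrm{NCut}(A_n)\to\min J.$$
*Every subsequence has a further subsequence along which $n^{-1}\sum_{i\in A_n}\delta_{x_i}$ converges weakly to $\mathbb 1_Uf\,dx$, for some minimizer $U$ of $J$.*

Here one must exclude small, nearly detached clusters at the boundary, where Lemma 3 does not apply. The next lemma does so without any regularity of the degrees.

**Lemma 6.** *In the setting of Theorem 5, the following holds almost surely for large $n$. For every degree sequence in $[\lambda k,\Lambda k]$, every minimizer of (2), and every $A$ with $0<|A|\le cn$,*
$$\mathrm{Cut}(A)\ge ck|A|\min\{1,(k/|A|)^{1/d}\}.$$

## APPENDIX: SUPPLEMENTARY MATERIAL

Write $\mu=f\,dx$. The class $\mathcal Q$ has finite VC dimension. By the relative Vapnik–Chervonenkis inequality [14], almost surely for large $n$,
$$|N(Q)-n\mu(Q)|\le C\big(\sqrt{n\mu(Q)\log n}+\log n\big)\quad\text{for all }Q\in\mathcal Q. \tag{6}$$
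Since $D$ is Lipschitz, $|B(x,t)\cap D|\ge ct^d$ for $x\in\bar D$ and $t\le\operatorname{diam}D$. The points of $D$ within $t$ of $S\cup\partial D$ have volume at most $Ct$.

We use two facts about angles. The three angles between three vectors sum to at most $2\pi$. If $y,y'$ form an angle at most $2\pi/3$, the law of cosines gives
$$|y-y'|\le|y|+|y'|-\tfrac14\min(|y|,|y'|). \tag{7}$$

**Proof of Theorem 1:**

Let $x_i$ be at distance at least $C\alpha_n$ from $\partial D$. By (6), its $j$-th neighbor distance is $(j/(n\eta_df(x_i)))^{1/d}(1+O(\alpha_n))$, uniformly for $l/2\le j\le3l/2$. Thus $G(x_i)=g_nf(x_i)^{-1/d}(1+O(\alpha_n))$, with $g_n$ independent of $i$.

For two such points, the inequalities $G(x_i)\le G(x_j)$ and $f(x_j)\le f(x_i)$ are equivalent unless $|f(x_i)-f(x_j)|\le C\alpha_n$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $f(x_j)$ and to $\operatorname{dist}(x_j,\partial D)$. It shows, uniformly in $i$, that the excluded $j$ form a fraction $O(\alpha_n)$ and that $R(x_i)=p(x_i)+O(\alpha_n)$. Finally, $p$ is Lipschitz by the two assumptions on $f$. ∎

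The next two lemmas are deterministic and apply to any minimizer $P$ of (2). The first follows from the Edmonds–Johnson polytope. The underlying relation between alternating trails and ordinary cycles is studied in [13].

**Lemma 7.** *There is $u\in\mathbb R^n$ such that the slacks*
$$s_{ij}=(1-2P_{ij})(d_{ij}-u_i-u_j)$$
*have nonnegative sum along every cycle of the complete graph.*

*Proof.* Let $\partial U$ be the set of pairs with exactly one end in the vertex set $U$. By [12, §33.2], the convex hull of the feasible graphs is described by the degree equations, the bounds $0\le y_e\le1$, and
$$\sum_{e\in\partial U\setminus E}y_e+\sum_{e\in E}(1-y_e)\ge1\qquad\Big(E\subset\partial U,\ \ |E|+\sum_{i\in U}b_i\text{ odd}\Big).$$
By linear programming duality, there is $u$ such that $(d_{ij}-u_i-u_j)$ is a nonnegative combination of the inward normals of the inequalities that are tight at $P$.

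Multiply coordinate $e$ by $1-2P_e$. The normal of a tight bound becomes $\mathbb 1_{\{e\}}$. If a displayed inequality is tight, then $P$ and $\mathbb 1_E$ differ on exactly one pair $e_0\in\partial U$, and the normal becomes $\mathbb 1_{\partial U}-2\cdot\mathbb 1_{\{e_0\}}$. A cycle through $e_0$ meets $\partial U$ at least twice. So each of these vectors has nonnegative sum on every cycle. ∎

Call a pair **violated** if $s_{ij}<0$. By Lemma 7, *the violated pairs form a forest*. Every other pair satisfies
$$P_{ij}=1\Rightarrow d_{ij}\le u_i+u_j,\qquad P_{ij}=0\Rightarrow d_{ij}\ge u_i+u_j. \tag{8}$$
Let $q=\lceil9\Lambda^2k/\lambda\rceil$. Let $\tau(z)$ be the smallest radius for which the closed ball about $z$ holds $q$ sample points.

**Lemma 8.** *(a) $|u_v|\le\tau(x_v)$ for every vertex $v$.*

*(b) Let $z$ lie on the segment of an edge $ij$, and let $0<\ell\le H$. Suppose $\tau(z)\le H$ and every ball of radius $\ell$ centered in $B(z,H)$ holds at most $\lambda k/2$ sample points. Then $z$ is within $4H^2/\ell$ of $x_i$ or $x_j$.*

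*Proof.* Say that an edge *avoids* $i$ if neither of its ends equals or is adjacent to $i$. At most $\Lambda^2k^2$ edges fail to avoid $i$. If $q$ vertices each supply at least $\lambda k/2$ edges, they supply at least $q\lambda k/4>2\Lambda^2k^2$ distinct edges. One of these avoids any two given vertices.

(a) Take an edge $aa'$ that avoids $v$ and has $d_{av}\le\tau(x_v)$. The triangle $v,a,a'$ gives
$$2u_v\le d_{va}+d_{va'}-d_{aa'}\le2d_{va}.$$
Next take distinct neighbors $i,j$ of $v$, and an edge $aa'$ that avoids both and has $d_{av}\le\tau(x_v)$. The cycle $v,i,a,a',j$ gives
$$0\le2u_v+(d_{ia}-d_{iv})+(d_{a'j}-d_{a'a}-d_{vj})\le2u_v+2d_{av}.$$

(b) Suppose both ends are at distance at least $t>4H^2/\ell$ from $z$. Choose an edge $aa'$ that avoids $i$ and $j$, with $|x_a-z|\le H$ and $d_{aa'}\ge\ell$. The inequality $\sqrt{y^2+w}\le y+w/(2y)$, applied to $d_{ia}$ and $d_{aj}$, gives $d_{ia}+d_{aj}\le d_{ij}+H^2/t$.

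Since $t\ge2H$, the angle $x_ix_ax_j$ is at least $2\pi/3$. After possibly exchanging $i$ and $j$, the angle $x_{a'}x_ax_j$ is therefore at most $2\pi/3$. By (7), $d_{a'j}\le d_{aa'}+d_{aj}-\ell/4$. Replacing $ij,aa'$ by $ia,a'j$ preserves all degrees and changes the cost by at most $H^2/t-\ell/4<0$. This contradicts optimality. ∎

**Proof of Lemma 3:**

Measure lengths in units of $h$. By (i), there are constants $\ell\le K_0$ such that every $\varepsilon$-regular $y$ has $\tau(y)\le K_0$ and $N(B(y,\ell))\le\lambda k/2$. Fix $K>\max(1,8K_0^2/\ell,2\max r)$ and set $L_0=10K$.

*Part (c).* Every $x_j$ within $K$ of $x_i$ has $b_j$-th neighbor distance $r(x_i)+O(\varepsilon)$. A farther $x_j$ does not select $x_i$. Indeed, the open ball $B(x_j,d_{ij})$ contains $B(y,K_0)$, where $y$ lies on the segment at distance $2K_0$ from $x_i$, and this ball holds at least $q>b_j+1$ points.

Now consider an exact-degree graph. By Lemma 8, every $x_j\in B(z,L-2K)$ has $|u_j|\le K$ and no edge longer than $K$.

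*Part (a).* Call a vertex *ordinary* if it lies in at most $\sqrt k$ violated pairs of length at most $K$. A forest has fewer edges than vertices. So a ball of radius $8K$ about a regular point contains at most $C\sqrt k\le C\varepsilon k$ vertices that are not ordinary.

We use one geometric fact. Let $d\ge2$ and $r/2\le|x-x'|\le3r/2$. For intervals $I_1,I_2\subset[0.9r,1.1r]$,
$$|\{y:|y-x|\in I_1,\ |y-x'|\in I_2\}|\ge c|I_1||I_2|. \tag{9}$$
This follows in cylindrical coordinates about the line $xx'$, because triangles with these side lengths exist and are uniformly nondegenerate.

*Step 1: a large deviation forces the opposite deviation.* Fix an ordinary $i$ with $x_i\in B(z,L-10K)$. Put $r=r(x_i)$ and $w_j=u_j-r/2$. Let $M\le2K$ be the maximum of $|w_j|$ over ordinary vertices in $B(x_i,5K)$. Fix a constant $\kappa\le1/4$ with $2K\kappa\le(\min r)/10$.

For $\sigma=\pm1$, call $j$ *$(\sigma,\alpha)$-extreme* if it is ordinary and $\sigma w_j\ge(1-\alpha)M$. Define the shell
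$$\Sigma_\sigma(j,\beta)=\{y:0<\sigma(|y-x_j|-r)\le\beta M\}.$$

**Claim A.** *Let $j$ be $(\sigma,\alpha)$-extreme, with $d_{ij}\le3r$, $\varepsilon\le\alpha M$ and $\alpha,\beta\le\kappa$. Then all but $C\alpha Mk$ vertices of $\Sigma_\sigma(j,\beta)$ are $(-\sigma,\alpha+\beta)$-extreme.*

Discard the $O(\sqrt k)$ vertices $y$ within $K$ of $x_j$ that are not ordinary or for which $jy$ is violated. By regularity, the balls $B(x_j,r\pm\alpha M)$ hold $b_j+O(\alpha Mk)$ points.

If $\sigma=1$, then $w_j+w_y\ge-\alpha M$. By (8), $j$ is joined to all remaining $y$ with $d_{jy}<r-\alpha M$. So it has only $O(\alpha Mk)$ neighbors in the shell. A remaining non-neighbor in the shell satisfies
$$w_y\le d_{jy}-r-w_j\le-(1-\alpha-\beta)M.$$

If $\sigma=-1$, all remaining neighbors have $d_{jy}\le r+\alpha M$. So the shell contains only $O(\alpha Mk)$ non-neighbors. A remaining neighbor in the shell satisfies $w_y\ge d_{jy}-r-w_j\ge(1-\alpha-\beta)M$. This proves Claim A.

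**Claim B.** *Let $\alpha$ be small, and let $j$ be $(\sigma,\alpha)$-extreme with $d_{ij}\le1.1r$ and $\varepsilon\le\alpha M$. Then*
$$V=\{v:r/2\le d_{jv}\le3r/2,\ \sigma w_v\le0\}$$
*has at most $C\sqrt\alpha\,k$ elements.*

Put $\beta=\sqrt\alpha$. We count the pairs $(y,v)$ with $x_y\in\Sigma_\sigma(j,\beta)$, $v\in V$ and $x_v\in\Sigma_{-\sigma}(y,\kappa)$.

For fixed $v$, the admissible $x_y$ fill an intersection of two shells. By (9) its volume is at least $c\beta M^2$, which is much larger than $\varepsilon^2$. By (i), each $v$ therefore lies in at least $c\beta M^2k$ pairs.

There are at most $C\beta Mk$ vertices $y$. By Claim A, all but $C\alpha Mk$ of them are $(-\sigma,2\beta)$-extreme. By Claim A again, each of these lies in at most $C\beta Mk$ pairs, since $2\beta+\kappa<1$. Each other $y$ lies in at most $CMk$ pairs. Hence
$$|V|\,c\beta M^2k\le C(\beta^2+\alpha)M^2k^2,$$
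which proves Claim B.

*Step 2: contraction.* Suppose that $i$ is $(\sigma,\alpha^2)$-extreme and $\varepsilon\le\alpha^2M$. The shell $\Sigma_\sigma(i,\alpha/2)$ holds at least $c\alpha Mk$ vertices. For small $\alpha$, Claim A shows that one of them, say $j$, is $(-\sigma,\alpha)$-extreme.

The annuli of Claim B about $x_i$ and $x_j$ share a ball of radius $r/2$, centered at distance $r$ from both. This ball holds at least $ck$ vertices. Each has $\sigma w_v\le0$ or $-\sigma w_v\le0$, so Claim B gives $ck\le2C\sqrt\alpha\,k$. Fix $\alpha$ so small that this is false. We conclude that
$$|w_i|\le\max\{(1-\alpha^2)M,\ \varepsilon/\alpha^2\}.$$
By (ii), $|u_i-r(x_i)/2|$ is thus at most $C\varepsilon$ plus $1-\alpha^2$ times the maximum of the same quantity over ordinary vertices within $5K$.

Iterate this bound $\lfloor(L-20K)/(5K)\rfloor$ times. From now on let $r=r(z)$ and $w_j=u_j-r/2$. We obtain
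$$|w_j|\le\delta_0:=C_0(\varepsilon+e^{-cL})\quad\text{for ordinary }x_j\in B(z,8K).$$
We take $C_0$ large, and then choose $\varepsilon_0,L_1$ so that $\delta_0$ is small.

*Step 3: the other vertices.* Let $x_j\in B(z,4K)$, and compare $b_j$ with the counts in $B(x_j,r\pm\delta_0)$. There are at least $c\delta_0k$ ordinary non-neighbors $y$ with $d_{jy}\le r+\delta_0$. There are also at least $c\delta_0k$ ordinary neighbors with $r-\delta_0\le d_{jy}\le K$. Use the first family if $w_j\ge0$ and the second otherwise. Each of its members has $s_{jy}\le2\delta_0-|w_j|$.

Each such $y$ has at least $c\delta_0k$ ordinary vertices $v\ne j$ with $|d_{yv}-r|\le\delta_0$, and these satisfy $|s_{yv}|\le3\delta_0$. Only $Ck$ vertices $v$ are available, while $(c\delta_0k)^2\ge c^2C_0^2k$. So two members $y,y'$ share a vertex $v$. Lemma 7, applied to the cycle $j,y,v,y'$, gives $|w_j|\le5\delta_0$.

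*Step 4: the violated pairs.* Let $x_i=z$ and $d_{ij}\le K$. Every ball of radius $r/4$ in $B(z,L_0)$ contains a vertex. Since $d\ge2$, we can join $i$ to $j$ by a bounded number of steps between vertices of $B(z,3K)$, each of length in $[r/2,3r/2]$.

By (9) and (i), for each step there are at least $c\delta_0^2k\ge3$ vertices whose distances to both of its ends are within $\delta_0$ of $r$. Insert one that differs from $i$ and $j$. The resulting walk does not use the pair $ij$, and each of its pairs has $|s|\le11\delta_0$.

Extract a path from this walk and close it with $ij$. Lemma 7 gives $s_{ij}\ge-C\delta_0$. As $|u_i+u_j-r|\le10\delta_0$, this proves (a).

*Part (b).* We use a cutoff argument of Caccioppoli type. Put $w_i=u_i-r(x_i)/2$ and $\zeta_i=(1-2|x_i-z|/L)_+$. For $i\neq j$ put
$$a_{ij}=d_{ij}-\tfrac12(r(x_i)+r(x_j)),\qquad g_{ij}=P_{ij}-\mathbb 1\{a_{ij}<0\}.$$
Let $m_i=\sum_j|g_{ij}|$ and $E_i=\sum_jg_{ij}a_{ij}=\sum_j|g_{ij}||a_{ij}|$.

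Suppose $\zeta_i>0$. Then $g_{ij}=0$ unless $d_{ij}\le K$. Regularity gives $|\sum_jg_{ij}|\le C\varepsilon k$ and $e_i\le m_i+C\varepsilon k$. It also gives $m_i\le C(t+\varepsilon)k+E_i/t$ for every $t>0$, by separating the pairs with $|a_{ij}|\le t$. Optimizing in $t$,
$$m_i^2\le CkE_i+C\varepsilon^2k^2. \tag{10}$$

By (8), $g_{ij}a_{ij}\le g_{ij}(w_i+w_j)$ unless $ij$ is violated. There are $O(Lk)$ violated pairs in $B(z,L)$, and each contributes $O(1)$ below. Also $|\zeta_i-\zeta_j|\le C/L$ when $d_{ij}\le K$. By the symmetry of $g$,
$$\begin{aligned}\sum_i\zeta_i^2E_i&\le2\sum_i\zeta_iw_i\sum_j\zeta_jg_{ij}+CLk+\frac CL\sum_i\zeta_im_i\\&\le CL\varepsilon k^2+\frac CL\sum_i\zeta_im_i.\end{aligned}$$
Let $X=\sum_i\zeta_i^2m_i^2$. By (10) and Cauchy–Schwarz, $X\le CL\varepsilon k^3+C\sqrt{k^3X/L}$. Hence $X\le C(L\varepsilon+1/L)k^3$. The $O(Tk)$ vertices within $T$ of $z$ have $\zeta_i\ge1/2$, and Cauchy–Schwarz over them proves (b). ∎

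**Proof of Lemma 4:**

*Reduction to vertex counts.* Put $t_i=\operatorname{dist}(x_i,S\cup\partial D)/h$. Call $i$ *safe* if $t=t_i>T$ and both of the following hold:

- $\tau\le t^{1/4}h$ on $B(x_i,th/2)$;
- every ball of radius $9t^{-1/2}h$ centered in $B(x_i,th)$ holds at most $\lambda k/2$ points.

In an exact-degree graph, a safe vertex has no edge of length $th$ or more. To see this, apply Lemma 8(b) at distance $th/2$ along such an edge, where $4H^2/\ell=4th/9$. So a safe vertex has no edge crossing $S$.

Let $Z_1$ count the unsafe vertices. Let $Z_2$ count the $x_i\notin W$ with $\tau(x_i)\ge\operatorname{dist}(x_i,S)$. The violated crossing edges form a forest on unsafe vertices. Any other edge has $d_{ij}\le\tau(x_i)+\tau(x_j)$, so if $F$ counts it, then $Z_2$ counts one of its ends. In the directed and union graphs, $Z_2$ counts the selecting end. Thus
$$F\le Z_1+CkZ_2,\qquad N(W)\le Z_1. \tag{11}$$

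*Part (b).* Regularity follows from (6) and the degree condition. By (6), every ball of radius $h$ holds at most $Ck$ points. Integrating over centers in $Q^h$ gives $N(Q)\le Cn|Q^h|$. Also by (6), for large $T$ we have $Z_2=0$, and every $i$ with $t_i>T$ is safe. So $Z_1\le Cnh$. This proves (b), and it implies (a) when $k/\log n\to\infty$.

*Part (a), expectations.* Condition on $x_i$, with $t=t_i>T$. Covering by balls and applying Chernoff's bounds, the probability that $i$ is unsafe is at most
$$Ct^de^{-ckt^{d/4}}+Ct^{3d/2}(Ct^{-d/2})^{\lambda k/3}\le t^{-c'k},$$
for large $T$ and $k$. Similarly, a point at distance $th>Th$ from $S$ is counted in $Z_2$ with probability at most $e^{-ckt^d}$. Summing over layers of width $h$ gives $\mathbb EZ_1=O(nh)$ and $\mathbb EZ_2=o(nh)$.

Fix $a>0$. Call $x_i$ *defective* if it is within $a$ of $\partial D$, or if (i) fails at some point of $B(x_i,Lh)$. By the degree condition, almost surely for large $n$ every other sample point is $(\varepsilon,L)$-regular.

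Condition on $x_i$ being at a given location farther than $a$ from $\partial D$. The number of other points in $B(x_i,(L+L_0)h)$ is concentrated about its mean, which has order $k$. Given that number, the points are i.i.d. and asymptotically uniform. By the VC uniform law of large numbers, $x_i$ is defective with probability $o(1)$, uniformly in its location.

Let $Z_3$ and $Z_4$ count the defective points in $W$ and in $D$. It follows that
$$\limsup\frac{\mathbb EZ_3}{nh}\le C\,\mathcal H^{d-1}\{s\in S:\operatorname{dist}(s,\partial D)\le2a\},\qquad\limsup\frac{\mathbb EZ_4}n\le Ca.$$
Both bounds vanish as $a\to0$. With (11) and Markov's inequality, this proves (a) in probability.

*Part (a), almost sure convergence for $d\ge2$.* Part (b) handles the indices $n$ with $k\ge\log^2n$, so assume $k<\log^2n$. Replace the sample by a Poisson process of intensity $nf$. The counts $Z_1,\dots,Z_4$ involve neither the graph nor the degrees, and the estimates above remain valid.

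Put $h'=h^{1-1/(2d+2)}$, so that $h'/h$ exceeds a positive power of $n$. Drop from $Z_1$ the points farther than $h'$ from $S\cup\partial D$, and from $Z_2$ those farther than $h'$ from $S$. This changes the counts with probability at most $Cn(h'/h)^{-ck}$. Whether a remaining point is counted depends only on the process within $2h'$ of it.

Group the points by grid cubes of side $h'$, and truncate the contribution of each cube at $Cn(h')^d$. The truncation has an effect with probability at most $Cne^{-cn(h')^d}$. The cubes split into boundedly many classes with independent contributions.

Only $O((h')^{1-d})$ cubes contribute to $Z_1,Z_2,Z_3$. By Hoeffding's inequality, each truncated count exceeds its mean by $\beta nh$ with probability at most
$$C\exp\big(-c\beta^2h^2/(h')^{d+1}\big)\le C\exp(-c\beta^2h^{-1/2}).$$
For $Z_4$, an excess of $\beta n$ has probability at most $C\exp(-c\beta^2(h')^{-d})$.

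All these probabilities decay faster than any power of $n$. Conditioning on exactly $n$ points multiplies them by $O(\sqrt n)$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Lemma 6:**

Work on the event (6), in units of $h$. For each fixed $t$ and large $n$, balls of radius $t$ centered in $D$ hold between $ct^dk$ and $Ct^dk$ points. The upper bound holds for all centers. Choose a constant $K$ with $\tau\le K/2$ on $D$. Then $|u_i|\le K/2$ for all $i$. Edges longer than $K$ are violated, and violated non-edges are shorter than $K$.

*Step 1: only $O(k)$ violated pairs have an end in a given ball of fixed radius $H$.* Let $ij$ and $aa'$ be distinct edges longer than $H'=17(H+K)$, with $x_i,x_a$ in the ball. Apply Lemma 7 to the cycle $i,j,a',a$, which is a triangle if the edges share an end. It gives
$$d_{ja'}\ge d_{ij}+d_{aa'}-2H-4K.$$
By (7), the vectors $x_j-x_i$ and $x_{a'}-x_a$ must form an angle greater than $2\pi/3$. So there are at most two such edges. The other violated pairs form a forest inside a ball of radius $H+H'$.

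*Step 2: a local dichotomy.* Let $z\in D$. Flattening the Lipschitz boundary gives a set $\Omega$ with
$$D\cap B(z,3K)\subset\Omega\subset D\cap B(z,K_1)$$
that is bi-Lipschitz equivalent to a convex set, with constants independent of $z$ and $n$. Call $z$ *quiet* if fewer than $\kappa k^2$ cut edges have an end in $B(z,K_1+1)$. We claim that, for a small constant $\kappa$:

$$z\text{ quiet}\ \Longrightarrow\ A\text{ or }A^c\text{ has fewer than }\lambda k/2\text{ points in }B(z,3K). \tag{12}$$

We choose small constants $t,\delta,\kappa$, in this order. Call a vertex of $B(z,K_1+1)$ *typical* if at most $\lambda k/4$ of its pairs are cut edges or violated. By Step 1, at most $C(\kappa k+1)$ vertices there are not typical. So every point of $\Omega$ is within $\delta$ of a typical vertex.

Let $\Omega_1$ and $\Omega_2$ consist of the points within $\delta$ of a typical vertex of $A$ and of $A^c$, respectively. These relatively closed sets cover $\Omega$.

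Take $y\in\Omega_1\cap\Omega_2$, with typical vertices $a\in A$ and $a'\notin A$ within $\delta$ of $y$. For at least $\lambda k/2$ neighbors $v$ of $a$, neither $av$ nor $a'v$ is a cut edge or violated. Such a $v$ lies in $A$, so $a'v$ is a non-edge. By (8),
$$d_{av}-u_a\le u_v\le d_{a'v}-u_{a'}.$$
Hence $u_{a'}\le u_a+2\delta$, and by symmetry $|u_a-u_{a'}|\le2\delta$. We obtain a set $V_y$ of at least $\lambda k/2$ vertices in $B(y,K+1)$ on which
$$\big|u_v+u_a-|x_v-y|\big|\le3\delta.$$

Let $y'\in\Omega_1\cap\Omega_2$ satisfy $|y-y'|\ge t$. On the $\delta$-neighborhood of $V_y\cap V_{y'}$, the function $|x-y|-|x-y'|$ is within $8\delta$ of a constant. Its level sets are null because $d\ge2$. By compactness, the volume of this neighborhood tends to zero with $\delta$, uniformly for $t\le|y-y'|\le2K_1$. So $|V_y\cap V_{y'}|/k$ can be made as small as we wish.

All the sets $V_y$ lie in a ball with $O(k)$ vertices. Therefore, once $\delta$ is small, a $t$-separated subset of $\Omega_1\cap\Omega_2$ has at most $N_0$ points, where $N_0$ does not depend on $t$. So $N_0$ balls of radius $t$ cover $\Omega_1\cap\Omega_2$.

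Suppose (12) fails. Choose a typical $a\in A$ in $B(z,3K)$ at distance at least $\sqrt t$ from the centers of these balls. In the convex chart, the segments from $x_a$ that meet the balls lie in $N_0$ cones of aperture $O(\sqrt t)$. The cones are covered by $O(t^{-1/2})$ balls of radius $\sqrt t$, so they hold $O(t^{(d-1)/2}k)$ vertices.

Some typical $a'\notin A$ in $B(z,3K)$ therefore lies outside the cones. The segment from $x_a$ to $x_{a'}$ in the chart joins $\Omega_1$ to $\Omega_2$ without meeting $\Omega_1\cap\Omega_2$. This contradicts its connectedness and proves (12).

*Step 3: the global bound.* Take a maximal $K$-separated subset of $D$ and its Voronoi cells in $D$. The cells have volume of order one and bounded perimeter in $D$. Call the cell of $z$ *heavy* if $A$ has at least $\lambda k/2$ points in $B(z,3K)$. Let $U$ be the union of the heavy cells. Then $|U|\le C|A|/k\le|D|/2$, since $|A|\le cn$.

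Suppose $z$ is quiet and its cell is heavy. The center $z'$ of an adjacent cell satisfies $B(z',K)\subset B(z,3K)$. This ball holds at least $q\ge\lambda k$ points, so (12) shows that the cell of $z'$ is heavy too. At most $C\,\mathrm{Cut}(A)/k^2$ centers are not quiet. Hence
$$\operatorname{Per}(U;D)\le C\,\mathrm{Cut}(A)/k^2.$$

If at least half of $A$ lies in $U$, then $|U|\ge c|A|/k$. The relative isoperimetric inequality in $D$ is scale invariant, and it gives $\mathrm{Cut}(A)\ge ck^2(|A|/k)^{1-1/d}$.

Otherwise at least $|A|/2$ vertices of $A$ have fewer than $\lambda k/2$ points of $A$ within distance $K$. The longer edges inside $A$ form a forest. So $\mathrm{Cut}(A)\ge\lambda k|A|/4-2|A|\ge ck|A|$. ∎

**Proof of Theorem 5:**

*Upper bound.* The proof of Theorem 2 for $k/\log n\to\infty$ applies with $S$ replaced by a smooth compact boundary $\partial U$ that satisfies $\mathcal H^{d-1}(\partial U\cap\partial D)=0$. Indeed, in a ball of radius $Ch$ such a surface lies between parallel hyperplanes $O(h^2)$ apart.

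By [15, Lemma 1], every set of finite perimeter in $D$ is a limit of such sets, both in measure and in perimeter. Perimeters with a continuous weight then converge too. A countable minimizing sequence gives, almost surely,
$$\limsup h^{-1}\mathrm{NCut}(A_n)\le\inf J. \tag{13}$$
In particular $\mathrm{Cut}(A_n)\le Chk\min(|A_n|,|A_n^c|)$. By Lemma 6, both parts have at least $cn$ vertices.

*Lower bound.* Following the box method of [7], take a grid of side $\gamma_nh$, where $\gamma_n\to0$ and $\gamma_n^dk/\log n\to\infty$. By Chernoff's bound, almost surely all grid cubes $Q\subset D$ hold $(1+o(1))n\mu(Q)$ points. Let $v_n(x)$ be the fraction of the points in the cube of $x$ that belong to $A_n$, with $v_n=0$ on cubes not contained in $D$.

Let $B$ be a ball with $\bar B\subset D$. Put $f_B=\min_{\bar B}f$ and fix $0<r_B<\min_{\bar B}r$. By Lemmas 3(a) and 4(b), for large $n$ the vertices in the cubes of $x,y\in B$ are all mutually adjacent whenever $|x-y|<r_Bh$. So the cubes meeting $B$ contribute to $\mathrm{Cut}(A_n)$ at least
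$$(1-o(1))\,n^2f_B^2\iint_{x,y\in B,\ |x-y|<r_Bh}\big[v_n(x)(1-v_n(y))+v_n(y)(1-v_n(x))\big]\,dx\,dy. \tag{14}$$
The integrand is at least $|v_n(x)-v_n(y)|$, and also at least $\min(v_n(x),1-v_n(x))$.

We use [9, Theorem 4.1], restated in [7, Lemma 3.3]. Suppose $t_n\to0$, $0\le v_n\le1$, and the energies
$$t_n^{-d-1}\iint_{x,y\in B,\ |x-y|<t_n}|v_n(x)-v_n(y)|\,dx\,dy$$
are bounded. Then $(v_n)$ is precompact in $L^1(B)$. If $v_n\to v$, the lower limit of the energies is at least $\frac{2\eta_{d-1}}{d+1}|\nabla v|(B)$.

Since $n^2h^{d+1}=nkh$, (13) and (14) bound these energies for $t_n=r_Bh$. They also give $\int_B\min(v_n,1-v_n)=O(h)$. By a diagonal argument, every subsequence has a further subsequence along which $v_n\to\mathbb 1_U$ in $L^1(D)$, for some set $U$.

The cube counts now give the stated weak convergence, and $0<\mu(U)<1$. By the degree condition, the two volumes divided by $nk$ tend to $\nu(U)$ and $\nu(D\setminus U)$.

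Summing (14) over finitely many balls with disjoint closures gives
$$\liminf\frac{\mathrm{Cut}(A_n)}{nkh}\ge\frac{2\eta_{d-1}}{d+1}\sum_Bf_B^2\,r_B^{d+1}\,|\nabla\mathbb 1_U|(B).$$
Note that $\frac{2\eta_{d-1}}{d+1}f^2r^{d+1}=C_df^{1-1/d}\rho^{1+1/d}$. By the Vitali–Besicovitch covering theorem and the continuity of $f$ and $r$, the supremum of the right side is $I(\partial^*U)$. Hence $\liminf h^{-1}\mathrm{NCut}(A_n)\ge J(U)$ along the subsequence. Together with (13), this shows that $U$ minimizes $J$ and that the optimal values converge. ∎
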